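# The Square-Root Threshold for Approximating Worst-case Regret in Linear Programs with Objective Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how well worst-case regret can be minimized in polynomial time when the objective of a linear program depends on $k$ uncertain factors. The factors range over a polytope, which may be described with any number of inequalities and auxiliary variables. For single-stage problems, we approximate the optimal absolute regret within $(1+\epsilon)(1+\sqrt{k+1})$. If all profits are nonnegative and the hindsight profit is positive, we obtain the same ratio for single-stage relative regret, and the ratio $(1+\epsilon)(1+\sqrt{k+2})/2$ for the competitive ratio of two-stage problems. Our main result is that the exponent $1/2$ is optimal in all three cases under the randomized Exponential Time Hypothesis. Finally, unless P = NP, two-stage absolute and relative regret admit no finite ratio, even with one uncertain parameter and one first-stage variable.

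## 1 Introduction

A decision maker who has no reliable probability model can judge a decision by comparing it with the best decision in hindsight. Minimizing the largest shortfall is the criterion of Savage (1951). The shortfall can be measured in absolute or in relative terms, and the relative form amounts to maximizing a competitive ratio.

These criteria are hard to optimize even for linear programs (Averbakh and Lebedev 2005). Poursoltani and Delage (2019) showed that their two-stage versions can be written as adjustable robust programs. They then applied affine decision rules, which are exact in some special cases and performed well in their experiments. This leaves a basic question open: what quality of decision can a tractable method guarantee over an arbitrary polyhedral uncertainty set?

We answer this question for objective uncertainty, in terms of the rank $k$ of the matrix through which uncertainty enters the objective. Our contributions are the following.

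- We give deterministic polynomial-time algorithms with ratio $O(\sqrt k)$ for single-stage absolute regret, single-stage relative regret, and the two-stage competitive ratio. The last two require nonnegative profits and a positive hindsight profit. The ratios do not depend on the numbers of variables and constraints.
- We prove that none of these three problems admits a polynomial-time ratio $O(k^{1/2-\epsilon})$ under the randomized Exponential Time Hypothesis. The bound applies to every polynomial-time method, whether or not it uses decision rules.
- We prove that, unless P = NP, the two-stage guarantee cannot be extended from the competitive ratio to the regret itself, even with one uncertain parameter.

Section 2 reviews related work, and Section 3 introduces the models. Section 4 treats a bilinear subproblem, which Section 5 uses to derive the algorithms. Section 6 proves the matching lower bound. Section 7 considers two-stage absolute and relative regret.

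## 2 Literature Review

Most approximation results for regret concern a single central scenario. Kasperski and Zieliński (2006) obtain ratio 2 for interval uncertainty, and Conde (2012) extends the argument to symmetry points. Applied at a Minkowski center, the same argument gives ratio $k+1$ for a general $k$-dimensional set. Chassein and Goerigk (2018) improve the midpoint method for finite scenario lists. Mastin et al. (2015) study randomized decisions and show that evaluating regret over general convex sets is NP-hard. For linear programs with interval costs, Kasperski and Zieliński (2026) exclude ratios below about 1.029 under the Unique Games Conjecture.

For two-stage problems, Poursoltani and Delage (2019) prove exactness of affine rules under objective uncertainty when the joint feasible set is a simplex. Worst-case ratios have mostly been studied for robust, rather than regret, objectives. Bertsimas and Goyal (2012) obtain $O(\sqrt m)$ for problems with $m$ nonnegative uncertain right-hand sides, under sign conditions on the data. El Housni et al. (2021) obtain polylogarithmic ratios for bilinear programs over packing polytopes. Both results use coordinatewise nonnegativity, whereas Section 4 only needs the bilinear objective to be nonnegative. Bellare and Rogaway (1995) established the connection between proof systems and the hardness of quadratic programming.

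Table 1: Approximation Ratios under Polyhedral Objective Uncertainty of Rank $k$

| Problem | Assumptions | Achieved here | Excluded here |
|---|---|---|---|
| Single-stage absolute regret | 1 | $(1+\epsilon)(1+\sqrt{k+1})$ | $O(k^{1/2-\epsilon})$* |
| Single-stage relative regret | 1, 2 | $(1+\epsilon)(1+\sqrt{k+1})$ | $O(k^{1/2-\epsilon})$* |
| Two-stage competitive ratio | 1, 2 | $(1+\epsilon)(1+\sqrt{k+2})/2$ | $O(k^{1/2-\epsilon})$* |
| Two-stage absolute or relative regret | 1, 2 | none | every finite ratio** |

\* Under the randomized Exponential Time Hypothesis. \*\* Unless P = NP.

Our proofs draw on several known tools. The relaxation in Section 4 multiplies constraints as in Sherali and Adams (1990) and Lovász and Schrijver (1991). Xu and Burer (2018) use related relaxations in adjustable robust optimization.

The reduction in Section 6 has subexponential size, as in Aaronson et al. (2014) and Dinur and Manurangsi (2018). It uses low-degree extensions (Babai et al. 1991), agreement on affine subspaces (Raz and Safra 1997), and random sign sketches (Alon et al. 1999). Its central step is a cancellation lemma. The sunflower argument in that lemma follows an idea of Razborov (1985), and the use of signed weights to reduce error is reminiscent of Braverman et al. (2018).

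## 3 Regret Minimization with Objective Uncertainty

### 3.1 The Models

Let $z=(x,y)$ collect the first-stage and second-stage decisions, with profit
$$\pi(z,\zeta):=(C\zeta+c)^Tz .$$
Define
$$h(x,\zeta):=\max_y\{\pi((x,y),\zeta): Ax+By\le\psi\},\qquad h^*(\zeta):=\max_{x\in\mathcal X}h(x,\zeta),$$
and $\mathcal Z:=\{(x,y):x\in\mathcal X,\ Ax+By\le\psi\}$. The problem is *single-stage* if there is no $y$. The worst-case absolute regret, the competitive ratio and the worst-case relative regret are
$$\mathrm{AR}(x):=\max_{\zeta\in\mathcal U}\{h^*(\zeta)-h(x,\zeta)\},\qquad \mathrm{CR}(x):=\min_{\zeta\in\mathcal U}\frac{h(x,\zeta)}{h^*(\zeta)},\qquad \mathrm{RR}(x):=1-\mathrm{CR}(x).$$

An algorithm has *ratio* $\rho$ for AR or RR if it returns some $x\in\mathcal X$ whose value is at most $\rho$ times the minimum. It has ratio $\rho$ for CR if the value is at least $1/\rho$ times the maximum.

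**Assumption 1.** *The sets $\mathcal X$, $\mathcal Z$ and $\mathcal U$ are nonempty polytopes given by rational inequalities, and every $x\in\mathcal X$ has a feasible $y$.*

**Assumption 2.** *We have $\pi\ge0$ on $\mathcal Z\times\mathcal U$ and $h^*>0$ on $\mathcal U$.*

The condition $\pi\geq 0$ holds, for example, when decisions and unit profits are nonnegative. It is stronger than the condition $h\ge0$ of Poursoltani and Delage (2019).

Throughout, $k:=\operatorname{rank}C$, which is at most the number of uncertain parameters. Write $C=C_1C_2$, where $C_2$ has $k$ rows, and put
$$p(z):=(c^Tz,\ C_1^Tz)\in\mathbb R^{k+1},\qquad \mathcal K:=\{\tau(1,C_2\zeta):\tau\ge0,\ \zeta\in\mathcal U\}.$$
Then $\pi(z,\zeta)=p(z)^T(1,C_2\zeta)$. We extend $h(x,\cdot)$ and $h^*$ to $\omega\in\mathcal K$ by using the profit $p(z)^T\omega$.

### 3.2 A Cutting-Plane Scheme

Call a set *lifted* if it is given as an affine image of an explicit rational polyhedron. Linear programming can optimize and separate over such a set. By duality, it stays lifted when we add a linear constraint that must hold for every coefficient vector in a given polytope. If $\mathcal P$ is a nonempty lifted polytope, then the cone $\{(\tau,\tau p):\tau\ge0,\ p\in\mathcal P\}$ is also lifted.

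**Lemma 1.** *Let $\mathcal C$ be a possibly empty polytope, defined by inequalities whose individual encoding lengths obey a known polynomial bound. Suppose that a polynomial-time procedure, given a rational point, either accepts it or returns an inequality that is valid for $\mathcal C$ and violated by the point. Then in polynomial time one can either find an accepted point or conclude that $\mathcal C$ is empty.*

*Proof.* Given a strong separation oracle for such a polytope, one can find a point in it, or decide that it is empty, in oracle-polynomial time (Grötschel et al. 1988, Theorem 6.4.1). Run that algorithm with the procedure as its oracle, and stop at the first acceptance. All earlier answers are correct separation answers. If the algorithm outputs a point of $\mathcal C$, the procedure must accept that point. □

An accepted point need not belong to $\mathcal C$. Every optimal value considered below is a nonnegative rational of polynomial encoding length. We can therefore fix a *grid* consisting of zero and a geometric sequence that approximates this value within a factor $1+\epsilon$ from either side. The grid has size polynomial in the input length and $1/\epsilon$, and "polynomial time" has the same meaning below.

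## 4 Approximating Nonnegative Bilinear Programs

Let $\gamma_k:=(1+\sqrt{k+1})/2$.

**Proposition 2.** *Let $\mathcal P,\mathcal Q\subset\mathbb R^{k+1}$ be nonempty lifted polytopes and let $e$ be a given rational vector. Suppose that $e^Tq=1$ on $\mathcal Q$ and that $p^Tq\ge0$ on $\mathcal P\times\mathcal Q$. Let $\phi^*$ be the maximum of $p^Tq$. In polynomial time one can find $(p,q)\in\mathcal P\times\mathcal Q$ with $\phi^*\le(1+\epsilon)\gamma_k\,p^Tq$.*

*Proof.* After multiplying constant terms by $e^Tq$, we can write
$$\mathcal Q=\{q: e^Tq=1,\ \exists v,\ F_i^Tq+G_i^Tv\ge0\ \ \forall i\},$$
where $e^Tq\ge0$ is one of the inequalities. Each $p\in\mathcal P$ is nonnegative on $\mathcal Q$. By duality, it has multipliers $\lambda\ge0$ with $\sum_i\lambda_iF_i=p$ and $\sum_i\lambda_iG_i=0$.

Consider maximizing $\operatorname{tr}R$ subject to
$$
\begin{aligned}
&\textstyle\sum_i\lambda_iF_i=Re,\qquad \sum_i\lambda_iG_i=0, &&\text{(1a)}\\
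&\textstyle\sum_iF_i(p^i)^T=S,\qquad \sum_iG_i(p^i)^T=0, &&\text{(1b)}\\
&\lambda_i\ge0,\quad p^i\in\lambda_i\mathcal P,\quad q^i:=TF_i+V^TG_i\in\operatorname{cone}\mathcal Q\quad\forall i, &&\text{(1c)}\\
&e^TTe=1,\qquad Y:=\begin{bmatrix}S&R\\R^T&T\end{bmatrix}\succeq0. &&\text{(1d)}
\end{aligned}
$$
Apart from semidefiniteness, these constraints define a lifted set. An optimal pair of vertices $(p,q)$, with associated $v$ and $\lambda$, gives the feasible solution
$$S=pp^T,\quad R=pq^T,\quad T=qq^T,\quad V=vq^T,\quad p^i=\lambda_ip .$$
Its value is $\phi^*$, and its matrix $Y^*$ has polynomial encoding length.

*Solving the relaxation.* For each grid value $\tau$, apply Lemma 1 in the space of matrices $Y$, with $\mathcal C=\{Y^*\}\cap\{\operatorname{tr}R\ge\tau\}$. Accept $Y$ if it extends to a feasible solution of (1) with $\operatorname{tr}R\ge\tau$. Otherwise a valid violated inequality is found by linear programming, or by Gaussian elimination if $Y\not\succeq0$. The largest successful $\tau$ gives an exactly feasible solution with $\operatorname{tr}R\ge\phi^*/(1+\epsilon)$.

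*Rounding.* Put $w_i:=\lambda_i\,e^Tq^i\ge0$ and $m:=e^TTRe$. Equations (1a) and (1b) give
$$\sum_iw_i=m,\qquad \sum_i(p^i)^Tq^i=\operatorname{tr}(TS).$$
If $w_i=0$, then $p^i=0$ or $q^i=0$. If $w_i>0$, then $(p^i/\lambda_i,\ q^i/e^Tq^i)$ belongs to $\mathcal P\times\mathcal Q$. Return the best of these pairs, or an arbitrary pair if there is none. Its value $\beta$ satisfies
$$\operatorname{tr}(TS)\le\beta m. \tag{2}$$

*Analysis.* By (1d), there are matrices $E_1,E_2$ with $S=E_1E_1^T$, $T=E_2E_2^T$ and $R=E_1E_2^T$. Set $N:=E_2^TE_1$ and $\xi:=E_2^Te$. Then
$$\|\xi\|=1,\qquad \operatorname{tr}N=\operatorname{tr}R,\qquad \|N\|_F^2=\operatorname{tr}(TS),\qquad \xi^TN\xi=m .$$
Let $\Pi:=I-\xi\xi^T$. Since $\Pi E_2^Te=0$, the matrix $\Pi N\Pi$ has rank at most $k$. By (2), its squared Frobenius norm is at most $\beta m-m^2$. In particular, $0\le m\le\beta$. The trace of a matrix of rank at most $k$ is at most $\sqrt k$ times its Frobenius norm, so
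$$\operatorname{tr}R=m+\operatorname{tr}(\Pi N\Pi)\le m+\sqrt{k\,m(\beta-m)}\le\gamma_k\beta .$$
The last step follows by writing $m=\beta(1+\cos\vartheta)/2$. □

## 5 Approximation Algorithms for Regret Minimization

In this section, a queried point outside $\mathcal X$ is always cut off by an inequality of $\mathcal X$. We only describe what happens at points $\hat x\in\mathcal X$. Repeated factors $1+\epsilon$ are absorbed by rescaling $\epsilon$.

### 5.1 The Case of Single-Stage Absolute Regret

The function $\pi(x,\zeta)-\pi(\hat x,\zeta)$ takes both signs, so Proposition 2 cannot be used to evaluate $\mathrm{AR}(\hat x)$. However, an optimal decision is never much worse than $\hat x$ in any scenario. It is enough to compare $\hat x$ with decisions that have this property.

**Theorem 3.** *Under Assumption 1, single-stage AR has a polynomial-time algorithm with ratio $(1+\epsilon)(1+\sqrt{k+1})$.*

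*Proof.* Let $x^*$ be optimal, and let $t^*$ be a grid value with $\mathrm{AR}(x^*)\le t^*\le(1+\epsilon)\mathrm{AR}(x^*)$. For each grid value $t$, apply Lemma 1 to $\mathcal C_t:=\{x\in\mathcal X:\mathrm{AR}(x)\le t\}$. This polytope is defined by the inequalities of $\mathcal X$ and one inequality for each pair of vertices of $\mathcal X$ and $\mathcal U$.

At $\hat x$, consider every grid value $s\ge t$ and the lifted set
$$\mathcal X_s:=\{x\in\mathcal X:\ \pi(x,\zeta)-\pi(\hat x,\zeta)+s\ge0\ \ \forall\zeta\in\mathcal U\}.$$
If it is nonempty, apply Proposition 2 with $e=(1,0,\dots,0)$ and
$$\mathcal P=\{p(x)-p(\hat x)+se:x\in\mathcal X_s\},\qquad \mathcal Q=\{1\}\times C_2\mathcal U .$$
Suppose that a returned pair $(x,\zeta)$ has $\pi(x,\zeta)-\pi(\hat x,\zeta)>s$. Then $\pi(\cdot,\zeta)\ge\pi(x,\zeta)-t$ is valid for $\mathcal C_t$ and violated by $\hat x$. If this happens for no $s$, accept $\hat x$.

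Output the accepted point $\hat x$ for the smallest successful $t$. Since $\mathcal C_{t^*}\neq\emptyset$, we have $t\le t^*$, so $\hat x$ passed the test for $s=t^*$. Moreover, $x^*\in\mathcal X_{t^*}$. Hence, for all $\zeta\in\mathcal U$,
$$h^*(\zeta)-\pi(\hat x,\zeta)\le t^*+\pi(x^*,\zeta)-\pi(\hat x,\zeta)\le(1+\epsilon)\gamma_k\cdot2t^*. \qquad\square$$

### 5.2 The Case of Single-Stage Relative Regret

**Theorem 4.** *Under Assumptions 1 and 2, single-stage RR has a polynomial-time algorithm with ratio $(1+\epsilon)(1+\sqrt{k+1})$.*

*Proof.* Define $x^*$, $t^*$ and $\mathcal C_t$ as before, with RR in place of AR. Use only grid values below 1, and output an arbitrary decision if none succeeds. If $t^*\ge1$, every decision has ratio $1+\epsilon$, so assume that $t^*<1$.

At $\hat x$, first minimize $\pi(\hat x,\cdot)$ over $\mathcal U$. If it vanishes at some $\zeta$, return the cut $\pi(\cdot,\zeta)\ge(1-t)h^*(\zeta)$. Otherwise $\mathcal Q:=\{\omega\in\mathcal K:p(\hat x)^T\omega=1\}$ is a lifted polytope. For each grid value $s\in[t,1)$, let
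$$\mathcal P_s:=\{p(x)-(1-s)p(\hat x):\ x\in\mathcal X,\ \pi(x,\zeta)\ge(1-s)\pi(\hat x,\zeta)\ \ \forall\zeta\in\mathcal U\}.$$
If $\mathcal P_s$ is nonempty, apply Proposition 2 to $\mathcal P_s$ and $\mathcal Q$. If a returned pair $(x,\omega)$ has $(1-s)p(x)^T\omega>1$, return the cut $p(\cdot)^T\omega\ge(1-t)p(x)^T\omega$. If there is no such pair, accept.

As before, the output passed the test for $s=t^*$, and $x^*$ defines a point of $\mathcal P_s$. With $\gamma:=(1+\epsilon)\gamma_k$, every $\omega\in\mathcal Q$ therefore satisfies
$$(1-s)h^*(\omega)\le p(x^*)^T\omega\le(1-s)+\gamma\Big(\frac1{1-s}-(1-s)\Big).$$
Put $u:=1-(1-s)^2\le2t^*$. Then $h^*(\omega)\le1+\gamma u/(1-u)$. Since $\gamma\ge1$,
$$\mathrm{RR}(\hat x)\le\frac{\gamma u}{1-u+\gamma u}\le2\gamma t^*. \qquad\square$$

### 5.3 The Case of the Two-Stage Competitive Ratio

**Theorem 5.** *Under Assumptions 1 and 2, two-stage CR has a polynomial-time algorithm with ratio $(1+\epsilon)(1+\sqrt{k+2})/2$.*

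*Proof.* Split $C\zeta+c$ into its first-stage part $c_x(\zeta)$ and its second-stage part $c_y(\zeta)$. Let
$$\mathcal D:=\{(\zeta,\rho):\zeta\in\mathcal U,\ \rho\ge0,\ B^T\rho=c_y(\zeta)\}.$$
By duality, a decision $x\in\mathcal X$ has $\mathrm{CR}(x)\ge\alpha$ exactly when
$$c_x(\zeta)^Tx+(\psi-Ax)^T\rho\ge\alpha\,\pi(z,\zeta)\qquad\forall z\in\mathcal Z,\ (\zeta,\rho)\in\mathcal D. \tag{3}$$
Vertices of $\mathcal Z$ and $\mathcal D$ suffice in (3), so Lemma 1 applies to the set of these decisions. Any $(z,\zeta)$ with $h(\hat x,\zeta)<\alpha\pi(z,\zeta)$ yields a violated inequality (3), by taking an optimal dual solution $\rho$.

Fix a positive grid value $\alpha$. At $\hat x$, minimize $h(\hat x,\cdot)$ over $\mathcal U$, which is a linear program over $\mathcal D$. If the minimum is zero, a hindsight-optimal $z$ at the minimizer yields a cut. Otherwise
$$\mathcal P:=\{0\}\times p(\mathcal Z),\qquad \mathcal Q:=\{1\}\times\{\omega\in\mathcal K:h(\hat x,\omega)\le1\}$$
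are lifted polytopes in $\mathbb R^{k+2}$. Their inner product is nonnegative and has maximum $1/\mathrm{CR}(\hat x)$. Let $(z,\omega)$ be the pair returned by Proposition 2. If $\alpha\,p(z)^T\omega>1$, it yields a cut. Otherwise accept $\hat x$, which then satisfies
$$\mathrm{CR}(\hat x)\ge\frac{\alpha}{(1+\epsilon)\gamma_{k+1}} .$$

The optimal competitive ratio is positive, as one sees by averaging the vertices of $\mathcal Z$. Every positive grid value not exceeding it succeeds. The largest successful $\alpha$ gives the claim. □

## 6 Optimality of the Square-Root Ratio

The randomized Exponential Time Hypothesis (ETH) states that, for some $\eta>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\eta n})$. Calabro et al. (2008) proved that it implies the same statement, with another $\eta$, for formulas promised to have at most one satisfying assignment.

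**Theorem 6.** *Assume the randomized ETH and fix $\epsilon\in(0,1/2)$. No polynomial-time algorithm has ratio $O(k^{1/2-\epsilon})$ for AR, RR or CR. This holds even for single-stage instances that satisfy Assumptions 1 and 2, and for bounded-error randomized algorithms.*

We construct a polytope and a bilinear form that is at most $\delta$ on unsatisfiable formulas and reaches 1 on satisfiable ones. Random sampling can reduce the rank of such a form to roughly $M/\delta^2$, where $M$ is the number of probability vectors on which the form depends. The main difficulty is to make $M$ much smaller than $1/\delta$. Lemma 8 achieves this by cancellation.

### 6.1 A Polytope of Local Distributions

Fix an integer $r\ge3$ with $\epsilon(2r+3)>3/2$. Consider a 3-CNF formula with $n$ variables and at most one satisfying assignment. We take $n$ large in terms of $r$ and set
$$d:=\lceil n^{1/(r+1)}\rceil,\quad \kappa:=n^{r+1},\quad M:=\kappa^2,\quad \delta:=2^r\kappa^{-r},\quad k_0:=\kappa^{2r+3}.$$
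Choose a prime field $\mathbb F$ with $\kappa^{4r+4}\le|\mathbb F|\le2\kappa^{4r+4}$, and put
$$\theta:=\frac{(r+1)d}{|\mathbb F|-1}.$$

Let $\mathcal F$ be the space of polynomials on $\mathbb F^{r+1}$ of degree less than $d$ in each variable. A *flat* is a nonempty affine subspace of dimension at most $r$. By the Schwartz–Zippel lemma, two members of $\mathcal F$ that differ on a flat agree on at most a fraction $\theta$ of it. The same bound holds on a line with one point removed.

Place the variables at distinct points of $\mathcal G:=\{0,\dots,d-1\}^{r+1}$. We impose three kinds of constraints on function values:

- A point that holds a variable takes a value in $\{0,1\}$.
- Every other point of $\mathcal G$ takes the value 0.
- The values at the points of each clause satisfy that clause.

A *label* of a flat $V$ is a restriction to $V$ of a member of $\mathcal F$ that satisfies every constraint whose points all lie in $V$. Each flat has at most $\exp(b)$ labels, where
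$$b:=((r+1)d+1)^r\ln|\mathbb F|=O(n^{r/(r+1)}\log n)=o(n).$$

Let $\mathcal L$ consist of all families $\mu=(\mu_V)$ of probability distributions on labels such that, for $W\subset V$, the distribution $\mu_W$ is the image of $\mu_V$ under restriction. There are polynomially many flats, so the polytope $\mathcal L$ can be written down in time $2^{o(n)}$.

If the formula is satisfiable, its assignment extends to a unique $f^*\in\mathcal F$ that satisfies all constraints. The point masses on the restrictions of $f^*$ form an element $\mu^*\in\mathcal L$. We may therefore assume that $\mathcal L\neq\emptyset$, since otherwise the formula is unsatisfiable.

For $\mu,\nu\in\mathcal L$, define the agreement probabilities
$$a_V(\mu,\nu):=\sum_f\mu_V(f)\nu_V(f),\qquad \bar a(\mu,\nu):=\mathbb E_u\,a_{\{u\}}(\mu,\nu),$$
where $u$ is uniform in $\mathbb F^{r+1}$. For flats $W\subset V$, we have
$$a_V\le a_W,\qquad \mathbb E_{u\in V}\,a_{\{u\}}\le a_V+\theta. \tag{4}$$

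**Lemma 7.** *If the formula is unsatisfiable, then $\bar a\le\delta$ on $\mathcal L\times\mathcal L$. If it is satisfiable, then $\bar a(\mu^*,\mu^*)=1$ and $\bar a(\mu,\nu)\le\bar a(\mu^*,\nu)+\delta$ for all $\mu,\nu\in\mathcal L$.*

*Proof.* Call a value $\alpha\in\mathbb F$ *wrong at $u$* if the formula is unsatisfiable or $\alpha\ne f^*(u)$. We claim that every $\mu\in\mathcal L$ satisfies
$$\mathbb E_u\sum_{\alpha\text{ wrong at }u}\mu_u(\alpha)^2\le\delta. \tag{5}$$
By Cauchy–Schwarz, wrong values then contribute at most $\delta$ to $\bar a(\mu,\nu)$. In the satisfiable case, the remaining value contributes at most $\mathbb E_u\nu_u(f^*(u))=\bar a(\mu^*,\nu)$. Thus (5) implies the lemma.

For any two points $u,w$, the family $\mu$ defines a joint distribution of $(f(u),f(w))$. If $\mu_u(\alpha)>0$, let $\varphi_{u,\alpha}(w)$ be a most likely value of $f(w)$ given $f(u)=\alpha$. Put
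$$\eta_{u,\alpha}(w):=\Pr[f(w)\ne\varphi_{u,\alpha}(w)\mid f(u)=\alpha].$$
The largest probability of a distribution is at least the sum of its squared probabilities. For independent copies $f,f'$, this gives
$$\sum_\alpha\mu_u(\alpha)^2\eta_{u,\alpha}(w)\le\Pr[f(u)=f'(u),\ f(w)\ne f'(w)]. \tag{6}$$
For fixed $w$ and uniform $u$, the right-hand side has mean at most $\theta$. Indeed, it vanishes if $u=w$. Otherwise, given the line through $w$ and $u$, the point $u$ is uniform on that line minus $w$.

Let $u'$ be a second uniform point, independent of $u$, and set
$$\mathcal Y:=\{(u'_1,\dots,u'_j,g_{j+1},\dots,g_{r+1}):\ 0\le j\le r+1,\ g\in\mathcal G\}.$$
This set has $O(n)$ points and contains both $\mathcal G$ and $u'$. Call $\alpha$ *stable* if $\sum_{w\in\mathcal Y}\eta_{u,\alpha}(w)<1/2$. By (6),
$$\mathbb E_{u,u'}\sum_{\alpha\text{ not stable}}\mu_u(\alpha)^2\le2(r+2)d^{r+1}\theta. \tag{7}$$

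Suppose that $\alpha$ is stable. Any subset of $\mathcal Y$ contained in a plane lies, together with $u$, in a flat of dimension at most $3\le r$. By a union bound, some label of that flat agrees with $\varphi_{u,\alpha}$ on the subset. Hence $\varphi_{u,\alpha}$ satisfies all constraints on $\mathcal G$. The formula is then satisfiable, and uniqueness gives $\varphi_{u,\alpha}=f^*$ on $\mathcal G$.

This equality extends to $\mathcal Y$ by induction on $j$. A point with index $j$ lies on an axis-parallel line with $d$ points of index $j-1$. Some label agrees with $\varphi_{u,\alpha}$ at all of these points, and it has degree less than $d$ on the line. It therefore equals $f^*$ on the line.

In particular, $\varphi_{u,\alpha}(u')=f^*(u')$, so $\Pr[f(u)=\alpha,\ f(u')=f^*(u')]\ge\mu_u(\alpha)/2$. Consequently, in the satisfiable case,
$$\sum_{\alpha\text{ stable and wrong at }u}\mu_u(\alpha)^2\le2\Pr[f(u)\ne f^*(u),\ f(u')=f^*(u')].$$
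The same line argument bounds the mean of the right-hand side by $2\theta$. In the unsatisfiable case there are no stable values. Together with (7), this bounds the left-hand side of (5) by $O(n\theta)\le\delta$. □

### 6.2 Cancellation on a Few Hyperplanes

Choose independent uniform elements $\beta_1,\dots,\beta_M\in\mathbb F$. For $I\subset[M]$ with $|I|\le r$, define
$$H'_I:=\Big\{u\in\mathbb F^r:\ \sum_{j=1}^ri^{\,j-1}u_j=\beta_i\ \ \forall i\in I\Big\},\qquad H_I:=H'_I\times\mathbb F .$$
Any $r$ of the coefficient vectors are linearly independent, by the Vandermonde determinant. Thus $H_I$ is a flat whenever $I\ne\emptyset$.

Let $i_1,\dots,i_r$ be independent and uniform in $[M]$. For $J\subset[r]$, write $i(J):=\{i_j:j\in J\}$. Define
$$\tilde a(\mu,\nu):=\mathbb E_{i_1,\dots,i_r}\sum_{\emptyset\ne J\subset[r]}(-1)^{|J|+1}a_{H_{i(J)}}(\mu,\nu).$$
This form depends on $\mu$ only through the $M$ distributions $\mu_{H_{\{i\}}}$, and likewise for $\nu$.

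**Lemma 8.** *With probability $1-o(1)$ over $\beta_1,\dots,\beta_M$, we have $|\tilde a-\bar a|\le2\delta$ on $\mathcal L\times\mathcal L$.*

*Proof.* Let $g$ range over the polynomials on $\mathbb F^r$ of degree less than $d$ in each variable.

*Step 1.* Call $(g,I_0,I_1,\dots,I_n)$ *bad* if the following conditions hold:

- The sets are pairwise disjoint, and $I_1,\dots,I_n$ are nonempty.
- We have $|I_0\cup I_j|\le r$ for all $j$.
- The polynomial $g$ vanishes identically on $H'_{I_0\cup I_j}$ for each $j\geq 1$, but not on $H'_{I_0}$.

Fix a tuple that satisfies the first two conditions, and condition on $(\beta_i)_{i\in I_0}$. Each $H'_{I_0\cup I_j}$ is then a uniformly random part in a partition of $H'_{I_0}$ into parts of equal size. These $n$ choices are independent. The tuple is therefore bad with probability at most $\theta^n$. Since $(M+1)^r\theta\le|\mathbb F|^{-1/2}$, some tuple is bad with probability at most
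$$|\mathbb F|^{d^r}(M+1)^r\big((M+1)^r\theta\big)^n\le|\mathbb F|^{d^r+1-n/2}=o(1).$$
Assume from now on that no tuple is bad.

*Step 2.* We show that every $g$ satisfies
$$\Big|\ \mathbb E_{i_1,\dots,i_r}\sum_{\emptyset\ne J\subset[r]}(-1)^{|J|+1}\mathbf 1\{g\equiv0\text{ on }H'_{i(J)}\}-\mathbf 1\{g=0\}\ \Big|\le\delta. \tag{8}$$
For $g=0$, the sum equals 1. For $g\ne0$, consider the inclusion-minimal sets $I$ with $|I|\le r$ and $g\equiv0$ on $H'_I$. All of them are nonempty.

No $n$ of these sets form a sunflower, that is, a family whose pairwise intersections all equal one set $I_0$. Indeed, $I_0$ would be a proper subset of each member. By minimality, $g$ would not vanish identically on $H'_{I_0}$, and we would obtain a bad tuple.

By the sunflower lemma (Erdős and Rado 1960), a family of $j$-element sets with no sunflower of $n$ members has at most $j!(n-1)^j$ sets. The union $I_g$ of all the minimal sets therefore has at most $r^2\,r!\,n^r\le\kappa$ elements.

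For $|I|\le r$, whether $g$ vanishes on $H'_I$ depends only on $I\cap I_g$. Include $J=\emptyset$ in the sum in (8), which adds zero. If some $i_j$ lies outside $I_g$, the terms for $J$ and $J\triangle\{j\}$ cancel. The sum can thus be nonzero only when all $r$ indices lie in $I_g$. Its expectation has absolute value at most $2^r(\kappa/M)^r=\delta$.

*Step 3.* For $\tau\in\mathbb F$, let $T_\tau:=\mathbb F^r\times\{\tau\}$, which is a flat. Apply (8) to the difference of independent labels drawn from $\mu_{T_\tau}$ and $\nu_{T_\tau}$. Taking expectations gives
$$\Big|\ \mathbb E_{i_1,\dots,i_r}\sum_{J\ne\emptyset}(-1)^{|J|+1}a_{H_{i(J)}\cap T_\tau}-a_{T_\tau}\Big|\le\delta. \tag{9}$$
For uniform $\tau$, a uniform point of $H_I\cap T_\tau$ is uniform in $H_I$. Hence (4) gives
$$a_{H_I}\le\mathbb E_\tau\,a_{H_I\cap T_\tau}\le a_{H_I}+\theta,\qquad \mathbb E_\tau\,a_{T_\tau}\le\bar a\le\mathbb E_\tau\,a_{T_\tau}+\theta .$$
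Averaging (9) over $\tau$ yields $|\tilde a-\bar a|\le\delta+2^r\theta\le2\delta$. □

### 6.3 Reducing the Rank

**Lemma 9.** *In randomized time $2^{o(n)}$ one can construct a rational bilinear form $\hat a$ of rank at most $k_0$ such that, with probability $1-o(1)$, we have $|\hat a-\bar a|\le3\delta$ on $\mathcal L\times\mathcal L$.*

*Proof.* For each $\ell=1,\dots,k_0$, independently draw uniform indices $i_1,\dots,i_r$ and a uniform nonempty set $J\subset[r]$. Put $V_\ell:=H_{i(J)}$ and $\sigma_\ell:=(-1)^{|J|+1}$. Give each label $f$ of $V_\ell$ an independent uniform sign $\chi_\ell(f)$. Define
$$\Phi_\ell(\mu):=\sum_f\chi_\ell(f)\mu_{V_\ell}(f),\qquad \hat a(\mu,\nu):=\frac{2^r-1}{k_0}\sum_{\ell=1}^{k_0}\sigma_\ell\,\Phi_\ell(\mu)\Phi_\ell(\nu).$$

Always compute $\mu_{H_I}$ by restriction from $\mu_{H_{\{\min I\}}}$, and do the same for $\nu$. This extends $\hat a$ and $\tilde a$ to bilinear forms on $\Delta\times\Delta$, where $\Delta$ is the product of the $M$ simplices of label distributions on the flats $H_{\{i\}}$.

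At any fixed point of $\Delta\times\Delta$, the value $\hat a$ is an average of $k_0$ independent variables in $[-2^r,2^r]$ with mean $\tilde a$. Hoeffding's inequality gives
$$\Pr[|\hat a-\tilde a|>\delta]\le2\exp\Big(-\frac{k_0\delta^2}{2\cdot4^r}\Big)=2\exp(-\kappa^3/2).$$
The maximum of $|\hat a-\tilde a|$ is attained at a pair of vertices of $\Delta$. There are at most $\exp(2Mb)=\exp(o(\kappa^3))$ such pairs. A union bound and Lemma 8 complete the proof. □

### 6.4 Proof of Theorem 6

Assume that the conclusion of Lemma 9 holds. Take $\mathcal X=\mathcal U=\mathcal L$, and let the profit of decision $\mu$ in scenario $\nu$ be
$$\pi(\mu,\nu):=\hat a(\mu,\nu)+\pi_0 .$$
We use $\pi_0=2$ for AR and RR, and $\pi_0=10\delta$ for CR. The constant can be written as a linear function of $\mu$, because each $\mu_V$ sums to one. Since $\hat a\ge-3\delta$, all profits are positive, and Assumptions 1 and 2 hold. The rank $k$ is at most $k_0$.

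Suppose that a polynomial-time algorithm has ratio $\rho=O(k^{1/2-\epsilon})$. The choice of $r$ gives $(2r+3)(1/2-\epsilon)<r$, so $\rho\le1/(100\delta)$ for large $n$. Let $\hat\mu$ be its output. We claim that the formula is satisfiable exactly when
$$\max_{\nu\in\mathcal L}\hat a(\hat\mu,\nu)>4\delta. \tag{10}$$

If the formula is unsatisfiable, Lemmas 7 and 9 give $\hat a\le4\delta$ everywhere. If it is satisfiable, they give
$$\hat a(\mu^*,\mu^*)\ge1-3\delta,\qquad \hat a(\mu,\nu)\le\hat a(\mu^*,\nu)+7\delta\quad\forall\mu,\nu\in\mathcal L .$$
We consider each criterion in turn.

- *Absolute regret.* We have $\mathrm{AR}(\mu^*)\le7\delta$. Hence $\hat a(\hat\mu,\mu^*)\ge1-3\delta-7\delta\rho>4\delta$.
- *Relative regret.* All profits lie in $[1,4]$, so $\mathrm{RR}(\mu^*)\le7\delta$ and $\mathrm{AR}(\hat\mu)\le28\delta\rho$. Hence $\hat a(\hat\mu,\mu^*)\ge1-3\delta-28\delta\rho>4\delta$.
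- *Competitive ratio.* All profits are at least $7\delta$, so $\pi(\mu,\nu)\le2\pi(\mu^*,\nu)$ and $\mathrm{CR}(\mu^*)\ge1/2$. Since $\pi(\mu^*,\mu^*)\ge1$, we get $\hat a(\hat\mu,\mu^*)\ge1/(2\rho)-10\delta>4\delta$.

This proves the claim. Condition (10) can be tested by one linear program. We have thus decided the formula with bounded error in time $2^{o(n)}$, which contradicts the randomized ETH. □

With $\pi_0=10\delta$, the largest profit is either at most $14\delta$ or at least 1. The exponent in Proposition 2 is therefore also optimal under the same hypothesis.

Theorem 6 identifies the best exponent for guarantees expressed in terms of the rank. In its instances, the description of $\mathcal U$ uses far more than $k$ variables. It does not exclude better ratios when $\mathcal U$ is described without auxiliary variables, or when the whole input has size polynomial in $k$.

## 7 Inapproximability of Two-Stage Absolute and Relative Regret

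With objective uncertainty, the two-stage robust problem is a linear program (Poursoltani and Delage 2019, Proposition 1). The regret problems are much harder. The proof below encodes a truth assignment in one real parameter, an idea that Sugishita and Carvalho (2025) use for bilevel programs.

**Proposition 10.** *Unless P = NP, no polynomial-time algorithm has a finite ratio for two-stage AR or RR. This holds even when $\mathcal X=\mathcal U=[0,1]$ and Assumptions 1 and 2 are satisfied.*

*Proof.* Call a function of $\zeta$ a *gate* if it is a maximum of affine functions of $\zeta$ and of earlier gates. We only use coefficients of absolute value at most 2 on earlier gates.

Let $u_0:=\zeta$ and $u_j:=|2u_{j-1}-1|$. Read Boolean variable $j$ from the sign of $2u_{j-1}-1$. Every strict sign pattern occurs for some $\zeta\in[0,1]$, as one sees by starting from $u_n=1/2$ and working backward.

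Given a CNF formula, associate with each clause the maximum of the quantities $\pm(2u_{j-1}-1)$ that correspond to its literals. Two further gates compute the positive part of the minimum over the clauses. This output is nonnegative, and it is positive for some $\zeta$ exactly when the formula is satisfiable.

Build outputs $o_0,o_1$ for two formulas, and list all gates in order as $t^\circ_1(\zeta),\dots,t^\circ_G(\zeta)$. Give gate $v$ the weight $w_v=10^{G-v}$. Then add $1-x$ to the weight of $o_0$ and $x$ to the weight of $o_1$. For all $x\in[0,1]$, we have $w_u\ge4\sum_{v>u}w_v$.

Consider minimizing $\sum_vw_vt_v$, subject to each $t_v$ being at least each affine piece of its gate. The point $t^\circ$ is optimal. Indeed, for feasible $t$ and $\Delta:=t-t^\circ$, we have $\Delta_v\ge-2\sum_{u<v}|\Delta_u|$, and so
$$\sum_vw_v\Delta_v\ge\sum_u|\Delta_u|\Big(w_u-4\sum_{v>u}w_v\Big)\ge0 .$$

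The dual of this program is a feasible recourse problem with $x$ in the right-hand side and $\zeta$ in the objective. Its variables are bounded, by backward induction over the gates. Adding a constant of polynomial encoding length, through a variable fixed at one, makes all profits positive. For some function $h_0$, we obtain
$$h(x,\zeta)=h_0(\zeta)+(1-x)\,o_0(\zeta)+x\,o_1(\zeta).$$

If only formula $i\in\{0,1\}$ is satisfiable, then $x=i$ is the only decision with zero regret. Any algorithm with a finite ratio must return it. Now take a CNF formula and form two formulas by fixing its first variable to 0 and to 1 with a unit clause. Keep the second formula if the algorithm returns 1, and the first otherwise. This choice preserves satisfiability. Repeating it for every variable decides SAT in polynomial time. □
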